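# A Short Proof of Asymptotic Normality for an LMS Subspace Tracker

Claude

*Autonomous unpublished manuscript*

**Abstract**—Delmas and Cardoso found the limiting Gaussian law of the matrix $WW^H$ produced by Yang's least mean square (LMS) subspace tracker when the step size $\gamma$ tends to zero. We give an elementary proof of their result. The observations are independent and Gaussian, the dominant eigenvalues are separated from the others, and the initial matrix is attracted to the dominant subspace by the mean differential equation. The number of iterations may lie anywhere between a constant multiple of $\gamma^{-1}\log(1/\gamma)$ and $e^{c/\gamma}$. The proof compares the entries of the error with scalar autoregressions. It uses no stochastic approximation theorem, manifold parameterization, eigenprojector perturbation or Lyapunov equation. For complex observations with a nonsingular covariance, we also show that almost every initial matrix is admissible and that an exponential limit on the number of iterations is necessary.

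**Index Terms**—Asymptotic normality, constant step size, subspace tracking.

## I. INTRODUCTION

### Subspace Tracking

A stochastic gradient rule can estimate the dominant subspace of a covariance matrix without ever orthonormalizing its basis. Such a rule was studied by Xu [1] and Yang [2], and its asymptotic distribution was obtained by Delmas and Cardoso [3]. Their derivation specializes a general Gaussian approximation theorem [4], as do the companion studies [5], [6] of related algorithms. More recent Gaussian approximations treat globally stable recursions [7], [8] and Oja's algorithm with orthonormalization [9]. Our purpose is to prove the main result of [3] directly.

### Algorithm Under Study

Let $R$ be an $n\times n$ covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $v_1,\dots,v_n$. Fix $1\le r<n$ and put

$$\Pi_a=v_av_a^H,\qquad \Pi=\sum_{a\le r}\Pi_a,\qquad \Pi^\perp=I-\Pi,\qquad \delta=\lambda_r-\lambda_{r+1}.$$

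Given observations $x_t$, write $M_t=x_tx_t^H$. The algorithm updates an $n\times r$ matrix by

$$W_{t+1}=W_t+\gamma h(W_t,M_t),\qquad h(W,M)=A(WW^H,M)\,W, \tag{1}$$

where $A(P,M)=2M-MP-PM$. We make two assumptions.

**(A1)** The $x_t$ are independent, zero-mean, circular complex Gaussian vectors with covariance $R$, and $\delta>0$.

**(A2)** The matrix $W_0$ is fixed, and the solution of the mean equation

$$\dot w=h(w,R),\qquad w(0)=W_0, \tag{2}$$

exists for all $\tau\ge0$ and satisfies $w(\tau)w(\tau)^H\to\Pi$.

*Projector Tracking:* As observed in [3], the matrix $P_t=W_tW_t^H$ obeys a closed recursion:

$$P_{t+1}=P_t+\gamma f(P_t,M_t)+\gamma^2g(P_t,M_t),\qquad f=AP+PA,\quad g=APA. \tag{3}$$

The main result of [3], given in its equations (43) and (46), is that $\gamma^{-1/2}\operatorname{Vec}(P_t-\Pi)$ is asymptotically Gaussian with mean zero and covariance

$$C_P=\sum_{a\le r<b}\frac{\lambda_a\lambda_b}{2(\lambda_a-\lambda_b)}\,(\Pi_a\otimes\Pi_b+\Pi_b\otimes\Pi_a). \tag{4}$$

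Here $U\otimes V$ is the matrix of the map $X\mapsto UXV^H$ acting on $\operatorname{Vec}X$.

Two points left open in [3] have to be made precise. First, convergence of the algorithm with decreasing steps is taken there as a hypothesis. We use the deterministic condition (A2) in its place. Second, the limit is written there as $\gamma\to0$, $t\to\infty$, with no relation between the two. Without such a relation the statement is false, so our theorem specifies the range of $t$. Section III-B justifies both choices.

*Outline of the Paper:* Section II states three lemmas and deduces (4). Section III treats real signals, examines the hypotheses and compares the argument with earlier ones. The remaining proofs are in Section V.

## II. ASYMPTOTIC PERFORMANCE ANALYSIS

Recursion (1) is unchanged by a unitary change of coordinates, so we take $R$ and $\Pi$ diagonal. We write $\Delta_t=P_t-\Pi$ and use the Frobenius norm. The letter $C$ denotes constants that may depend on $R$, $r$ and $W_0$. Any further dependence is shown by a subscript.

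### A. Two Standard Facts

The theorem uses the following textbook results.

*Chernoff's bound.* Let $\xi_1,\xi_2,\dots$ be independent, identically distributed, centered real variables whose moment generating function is finite near zero. For each $\epsilon>0$ there is $c'>0$ such that $\Pr(|\xi_1+\dots+\xi_\ell|>\epsilon\ell)\le2e^{-c'\ell}$ for all $\ell\ge1$.

*Lyapunov's central limit theorem* (a case of [10, Prop. 2.27]). Consider a triangular array of centered random vectors, independent within each row. Suppose that the covariance of the row sum tends to $\Sigma$ and that the sum of the fourth moments of the norms tends to zero. Then the row sum converges in law to $\mathcal N(0,\Sigma)$.

### B. Local Form of the Field

Let $L$ be the operator that multiplies entry $(a,b)$ of a matrix by

$$\kappa_{ab}=\begin{cases}2(\lambda_a+\lambda_b),&a,b\le r,\\ \delta,&a,b>r,\\ |\lambda_a-\lambda_b|,&\text{otherwise.}\end{cases}$$

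Since $\delta\le\kappa_{ab}\le4\lambda_1$,

$$\|(I-\eta L)X\|\le(1-\eta\delta)\|X\|\qquad\text{for }0\le\eta\le1/(4\lambda_1). \tag{5}$$

**Lemma 1:** If $W$ is $n\times r$, $P=WW^H$ and $\Delta=P-\Pi$ has norm at most $1/2$, then

$$\|f(P,R)+L\Delta\|\le C\|\Delta\|^2.$$

The operator $-L$ is not the derivative of the mean field. That derivative is nonnegative on the block $a,b>r$, and this is the obstacle that [3] removes by introducing coordinates on the manifold of rank-$r$ matrices. But this block of $\Delta$ is a Schur complement term of size $O(\|\Delta\|^2)$. We may therefore give it any coefficient, and we have chosen a stable one.

### C. A Linear Recursion

Define $Z_0=0$ and

$$Z_{t+1}=(I-\gamma L)Z_t+\gamma f(\Pi,M_t),\qquad f(\Pi,M)=\Pi M\Pi^\perp+\Pi^\perp M\Pi. \tag{6}$$

The matrix $Z_t$ is Hermitian and its two diagonal blocks vanish. For $a\le r<b$, its entries are scalar autoregressions:

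$$(Z_t)_{ab}=\gamma\sum_{s<t}(1-\gamma\kappa_{ab})^{t-1-s}\,x_{s,a}\overline{x_{s,b}}. \tag{7}$$

For independent copies $\xi_s$ of a centered variable $\xi$ and real weights $p_s$, expanding the fourth power gives $\mathbb E|\sum p_s\xi_s|^4\le3(\sum p_s^2)^2\,\mathbb E|\xi|^4$. In (7) we have $\sum p_s^2\le\gamma/\delta$ when $\gamma\le1/(4\lambda_1)$. Hence

$$\mathbb E\|Z_t\|^4\le C\gamma^2\qquad\text{for all }t. \tag{8}$$

### D. Comparison of the Two Recursions

The next lemma says that the algorithm reaches a small ball around $\Pi$ and stays there for a long time.

**Lemma 2:** Assume (A1) and (A2). For every sufficiently small $\rho>0$ there are $T,c>0$ with the following property. Put $t_0=\lceil T/\gamma\rceil$ and

$$\Omega_t=\{\|\Delta_s\|\le\rho\text{ for all }t_0\le s\le t\}.$$

Then $\Pr(\Omega_t)\ge1-e^{-c/\gamma}$ for all sufficiently small $\gamma$ and all $t_0\le t\le e^{c/\gamma}$.

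Inside this ball, the error follows (6).

**Lemma 3:** Assume (A1) and (A2), and let $0<\alpha<\delta$. If $\rho$ is sufficiently small, then for all sufficiently small $\gamma$ and all $t\ge t_0$,

$$\mathbb E\big[\|\Delta_t-Z_t\|^2;\Omega_t\big]\le C_{\alpha,\rho}\big(\gamma^2+e^{-2\alpha\gamma t}\big).$$

### E. The Limiting Distribution

**Theorem:** Assume (A1) and (A2), and fix $\beta>1/2$. There is $c>0$ such that, whenever $\gamma\to0$ and $t=t(\gamma)$ satisfies

$$\frac{\beta\log(1/\gamma)}{\delta\gamma}\le t\le e^{c/\gamma}, \tag{9}$$

the matrix $\gamma^{-1/2}(P_t-\Pi)$ converges in law to

$$G=\sum_{a\le r<b}\sqrt{\frac{\lambda_a\lambda_b}{2(\lambda_a-\lambda_b)}}\;\big(\zeta_{ab}\,v_av_b^H+\overline{\zeta_{ab}}\,v_bv_a^H\big). \tag{10}$$

The $\zeta_{ab}$ are independent circular complex Gaussian variables with mean zero and variance one. The covariance of $\operatorname{Vec}G$ is the matrix $C_P$ in (4).

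*Proof:* Choose $\alpha<\delta$ with $2\alpha\beta>\delta$, then $\rho$ as in Lemma 3, then $c$ as in Lemma 2. Under (9), $e^{-2\alpha\gamma t}\le\gamma^{2\alpha\beta/\delta}=o(\gamma)$. The two lemmas therefore show that $\gamma^{-1/2}(\Delta_t-Z_t)\to0$ in probability.

It remains to find the limit of $\gamma^{-1/2}Z_t$. The coordinates of $x_s$ are independent and circular. Hence the products $x_{s,a}\overline{x_{s,b}}$, for $a\le r<b$, are centered and uncorrelated, with variances $\lambda_a\lambda_b$ and zero pseudo-covariances. By (7), the entries $\gamma^{-1/2}(Z_t)_{ab}$ are likewise uncorrelated with zero pseudo-covariances. Since $\gamma t\to\infty$, their variances satisfy

$$\gamma\lambda_a\lambda_b\sum_{k<t}(1-\gamma\kappa_{ab})^{2k}\longrightarrow\frac{\lambda_a\lambda_b}{2(\lambda_a-\lambda_b)}. \tag{11}$$

The fourth moments of the summands add up to at most $C\gamma^2\sum_k(1-\gamma\delta)^{4k}=O(\gamma)$. Lyapunov's theorem now gives (10).

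Finally, $\operatorname{Vec}(v_av_b^H)\operatorname{Vec}(v_av_b^H)^H$ is the matrix of $X\mapsto\Pi_aX\Pi_b$, which is $\Pi_a\otimes\Pi_b$. Together with $\mathbb E\zeta_{ab}^2=0$, this gives (4). Q.E.D.

### F. Analysis

In [3], convergence of the second moments is assumed, and the sizes of the bias and of the loss of orthonormality are found by simulation. Lemma 3 gives corresponding estimates on the event $\Omega_t$.

**Corollary:** Under the hypotheses of the theorem, $\Pr(\Omega_t)\ge1-e^{-c/\gamma}$ and

$$\mathbb E\big[\operatorname{Vec}\Delta_t(\operatorname{Vec}\Delta_t)^H;\Omega_t\big]=\gamma C_P+o(\gamma).$$

If $\beta>1$, the constants $\rho$ and $c$ can be chosen so that also

$$\big\|\mathbb E[\Delta_t;\Omega_t]\big\|^2=O(\gamma^2),\qquad \mathbb E\big[\|W_t^HW_t-I_r\|^2;\Omega_t\big]=O(\gamma^2).$$

## III. FURTHER INVESTIGATIONS

### A. The Real Case

For real Gaussian observations and real $W_0$, the three lemmas and their proofs are unchanged. The products $x_{s,a}x_{s,b}$, for $a\le r<b$, are again uncorrelated with variances $\lambda_a\lambda_b$. The theorem therefore holds with real standard Gaussian $\zeta_{ab}$ in (10). The covariance becomes $(I+K)C_P$, where $K\operatorname{Vec}X=\operatorname{Vec}X^T$. This is equation (62) of [3].

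### B. The Role of the Hypotheses

The two propositions below are not used to prove the theorem. Some condition on $W_0$ is needed, because $W=0$ is a fixed point of (1). Condition (A2) is a mild one.

**Proposition 1:** If $R$ is nonsingular and $\delta>0$, then (A2) holds for Lebesgue-almost every $W_0$.

A lower limit on $t$ is needed, because $P_t\to P_0$ when $t$ is fixed and $\gamma\to0$. The logarithm in (9) serves only to erase the initial error. If $P_0=\Pi$, the proofs of Lemmas 2 and 3 work with $t_0=0$, and the exponential term in Lemma 3 disappears. The lower limit in (9) can then be replaced by $\gamma t\to\infty$.

The upper limit has the right form, although we do not determine the best $c$.

**Proposition 2:** Assume (A1) with $R$ nonsingular, and let $0<\gamma\le1$. Starting from any $W$ with $\|WW^H-\Pi\|\le1/2$, there is probability at least $e^{-C/\gamma}$ that the largest singular value after $k$ steps is at least $2^k$ for every $k\ge1$. Consequently, for every $W_0$,

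$$\sum_{t\ge0}\Pr(\|\Delta_t\|\le1/2)\le e^{C/\gamma}. \tag{12}$$

By (12), the conclusion of the theorem fails if $t\to\infty$ before $\gamma\to0$. It also fails if $c$ in (9) is too large. Moreover, under (A2), Lemma 2 and Proposition 2 give $\mathbb E\|P_t\|^2\ge\frac12\,16^{t-t_0}e^{-C/\gamma}$ for small $\gamma$ and $t>t_0$. This tends to infinity under (9), so the event $\Omega_t$ cannot be dropped from the corollary. Divergence caused by a cubic update and Gaussian data is already known for the least mean fourth algorithm [11].

### C. Comparison with Other Proofs

The derivation in [3] is the only earlier one that we know for this algorithm. It has two layers.

The algebraic layer builds an orthonormal basis of Hermitian matrices and diagonalizes a Kronecker covariance in it. It then parameterizes the rank-$r$ manifold with the help of eigenprojector perturbation theory, and solves a Lyapunov equation. Here that layer is replaced by Lemma 1 and the geometric series (11). The entrywise linearization in the proof of Lemma 1 is the one found in [3]. The simplification comes from treating the last block by a Schur complement, which lets us stay in the space of all matrices.

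The probabilistic layer of [3] is a citation of [4]. Here it is replaced by Lemmas 2 and 3. The recent results [7], [8] cannot be substituted, since they require a globally Lipschitz, globally stable mean field, whereas $h$ is cubic and has other stationary points.

The general ideas behind our two lemmas are not new. Lemma 2 is a form of the ODE method [12]. It is short because $h$ is linear in $M$, so that a block of iterations depends, to first order, only on its sample covariance. Comparison with a linear recursion driven by the same data is a standard device, used for instance in [7], [8] and [13]. The autoregressions (7) appear in [9] for Oja's algorithm, where the dependence on the dimension is also tracked. We make no attempt to track it.

## IV. CONCLUSION

Under (A1), (A2) and (9), the error of the LMS subspace tracker equals an array of scalar autoregressions, up to a term that is $o(\sqrt\gamma)$ in probability. The coefficients in the covariance formula of Delmas and Cardoso are the limiting variances of these autoregressions after rescaling.

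## V. PROOFS

*Proof of Lemma 1:* We have $A(P,R)=2R\Pi^\perp-(R\Delta+\Delta R)$. Therefore

$$f(P,R)=2R\Pi^\perp\Delta+2\Delta R\Pi^\perp-(R\Delta+\Delta R)\Pi-\Pi(R\Delta+\Delta R)+O(\|\Delta\|^2).$$

Entry $(a,b)$ of the linear part is $-\kappa_{ab}\Delta_{ab}$, except when $a,b>r$, where it is $2(\lambda_a+\lambda_b)\Delta_{ab}$. So it suffices to show that the lower right block $\Delta_{22}$ is $O(\|\Delta\|^2)$.

Let $X$ consist of the first $r$ rows of $W$, and $Y$ of the others. The matrix $XX^H=I_r+\Delta_{11}$ has an inverse of operator norm at most $2$. In particular, the square matrix $X$ is invertible, and

$$\Delta_{22}=YY^H=YX^H(XX^H)^{-1}XY^H=\Delta_{21}(I_r+\Delta_{11})^{-1}\Delta_{12}.$$

Thus $\|\Delta_{22}\|\le2\|\Delta\|^2$. Q.E.D.

*Proof of Lemma 2:* Let $\epsilon>0$ be small, to be fixed after $\rho$, and let $\gamma\le\epsilon$. Cut time into consecutive blocks of length $\ell=\lceil\epsilon/\gamma\rceil$, and put $\eta=\gamma\ell\in[\epsilon,2\epsilon]$. Call a block *good* if the average $\hat R$ of its matrices $M_s$ satisfies $\|\hat R-R\|\le\epsilon$.

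Apply Chernoff's bound to the real and imaginary parts of the entries. It shows that a block is bad with probability at most $Ce^{-3c/\gamma}$, for some $c>0$ depending on $\epsilon$. If $t\le e^{c/\gamma}$ and $\gamma$ is small, all blocks meeting $[0,t)$ are thus good with probability at least $1-e^{-c/\gamma}$. We show that $\Omega_t$ then occurs. The rest of the argument is deterministic.

Choose $B$ larger than $\sup_\tau\|w(\tau)\|+1$, and larger than $\|W\|$ whenever $\|WW^H-\Pi\|\le1$. On the ball of radius $B+1$, both the size and the Lipschitz constant of $h(\cdot,M_s)$ are at most $C\operatorname{Tr}M_s$.

Consider a good block starting at time $k$ with $\|W_k\|\le B$. Over this block, $\gamma\sum\operatorname{Tr}M_s=\eta\operatorname{Tr}\hat R\le C\epsilon$. By induction, $\|W_s-W_k\|\le C\epsilon$ for $k\le s\le k+\ell$. Since $h$ is linear in $M$, it follows that

$$W_{k+\ell}=W_k+\eta h(W_k,\hat R)+O(\epsilon^2)=W_k+\eta h(W_k,R)+O(\epsilon^2). \tag{13}$$

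*Reaching the ball.* By (A2), choose $T>1$ such that $\|w(\tau)w(\tau)^H-\Pi\|\le\rho/4$ for $\tau\ge T-1$. The solution $w$ also satisfies the Euler relation (13) over steps of length $\eta$. Hence $e_j=\|W_{j\ell}-w(j\eta)\|$ satisfies $e_0=0$ and

$$e_{j+1}\le(1+C\eta)e_j+C\epsilon^2$$

as long as $e_j\le1$. For small $\epsilon$, this gives $e_j\le Ce^{CT}\epsilon$ whenever $j\eta\le T$. Take $j$ with $T-1\le j\eta\le T$. If $\epsilon$ is small enough, then $\|\Delta_{j\ell}\|\le\rho/2$, and $j\ell\le t_0$.

*Staying in the ball.* Suppose that $\|\Delta_k\|\le\rho/2$ at the start of a good block. Multiplying (13) by its adjoint gives $\Delta_{k+\ell}=\Delta_k+\eta f(P_k,R)+O(\epsilon^2)$. By Lemma 1 and (5),

$$\|\Delta_{k+\ell}\|\le(1-\eta\delta+C\eta\rho)\,\rho/2+C\epsilon^2\le\rho/2,$$

provided that $C\rho\le\delta/2$ and $\epsilon$ is small compared with $\rho$. Within the block, $\|\Delta_s\|\le\rho/2+C\epsilon\le\rho$. Induction over the blocks completes the proof. Q.E.D.

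*Proof of Lemma 3:* Take $\rho\le1/2$. Put $D_s=\Delta_s-Z_s$ and $u_s=\|Z_s\|^2+\gamma$. Subtracting (6) from (3) gives

$$D_{s+1}=(I-\gamma L)D_s+\gamma N_s,$$

where

$$N_s=f(P_s,M_s)-f(\Pi,M_s)+L\Delta_s+\gamma g(P_s,M_s).$$

Let $\mathbb E_s$ denote expectation given $x_0,\dots,x_{s-1}$. These observations determine $\Delta_s$, $Z_s$ and $\Omega_s$.

The field $f$ is linear in $M$, and $f(\Pi,R)=0$. On $\Omega_s$, Lemma 1 therefore gives $\|\mathbb E_sN_s\|\le C(\|\Delta_s\|^2+\gamma)$. On the same event, $\|N_s\|\le C(\|\Delta_s\|+\gamma)(1+\|x_s\|^4)$, so $\mathbb E_s\|N_s\|^2\le C(\|\Delta_s\|^2+\gamma)$ as well.

Since $\|\Delta_s\|\le\rho$ and $\|\Delta_s\|\le2\max(\|D_s\|,\|Z_s\|)$, we have

$$\|\Delta_s\|^2+\gamma\le2\rho\|D_s\|+4u_s.$$

Expand $\|D_{s+1}\|^2$, and use (5) and $\gamma\le u_s$. On $\Omega_s$ this yields

$$\begin{aligned}
\mathbb E_s\|D_{s+1}\|^2&\le(1-\gamma\delta)^2\|D_s\|^2+C\gamma\,(\|D_s\|+u_s)(\rho\|D_s\|+u_s)\\
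&\le\big[(1-\gamma\delta)^2+2C\gamma\rho\big]\|D_s\|^2+2C\gamma u_s^2/\rho.
\end{aligned}$$

The second line uses $2\|D_s\|u_s\le\rho\|D_s\|^2+u_s^2/\rho$. For small $\rho$ and $\gamma$, the bracket is at most $1-2\alpha\gamma$.

Put $d_s=\mathbb E[\|D_s\|^2;\Omega_s]$. We have $\Omega_{s+1}\subset\Omega_s$, and $\mathbb Eu_s^2\le C\gamma^2$ by (8). Hence

$$d_{s+1}\le(1-2\alpha\gamma)d_s+C\gamma^3/\rho\qquad(s\ge t_0).$$

Finally, $d_{t_0}\le C$ and $\gamma t_0\le T+1$. Iterating the inequality proves the lemma. Q.E.D.

This completes the proof of the theorem. The remaining arguments concern the supplementary statements.

*Proof of the Corollary:* By (8) and the Cauchy–Schwarz inequality, $\mathbb E[\|Z_t\|^2;\Omega_t^c]\le C\gamma e^{-c/(2\gamma)}$. With Lemma 3, this gives $\mathbb E\|\Delta_t\mathbf 1_{\Omega_t}-Z_t\|^2=o(\gamma)$. The first assertion now follows from (11).

If $\beta>1$, choose $\alpha<\delta$ with $\alpha\beta\ge\delta$. The bound then improves to $O(\gamma^2)$, and the estimate of the bias follows from $\mathbb EZ_t=0$. With $X$ and $Y$ as in the proof of Lemma 1,

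$$\|W^HW-I_r\|\le\|X^HX-I_r\|+\|Y^HY\|=\|\Delta_{11}\|+\|\Delta_{22}\|.$$

The diagonal blocks of $Z_t$ vanish, so at time $t$ the right side is at most $2\|\Delta_t-Z_t\|$. Lemma 3 gives the last assertion. Q.E.D.

Both propositions use the following identity. If $u,v$ are unit left and right singular vectors of $W$ with singular value $\sigma$, then

$$u^Hh(W,M)v=2\sigma(1-\sigma^2)\,u^HMu. \tag{14}$$

*Proof of Proposition 1:* We use two published results.

- A bounded trajectory of the gradient flow of a real analytic function converges to a critical point [14].
- For a $C^1$ map of a Euclidean space with everywhere invertible differential, almost no orbit converges to a fixed point where the differential has an eigenvalue of modulus greater than one [15, Th. 2].

Equation (2) is the descending gradient flow of $J/2$, where $J(W)=\operatorname{Tr}\{R(I-WW^H)^2\}$ is a coercive polynomial. Apply the first result to this flow and the second to its time-one map. It then suffices to show that the Hessian of $J$ has a negative eigenvalue at every critical point with $P\ne\Pi$. We verify this, following the classification in [16] and [2].

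At a critical point, (14) with $M=R$ forces every singular value to be $0$ or $1$. Thus $P$ is an orthogonal projector. Also $0=h(W,R)W^H=(I-P)RP$, so $P$ commutes with $R$.

If $P$ has rank less than $r$, take unit vectors $z,v$ with $Pz=0$ and $Wv=0$. Along the curve $W+szv^H$, the function $J$ changes by $-(2s^2-s^4)z^HRz$.

If $P$ has rank $r$ and $P\ne\Pi$, then $R$ has unit eigenvectors $u$ in the range of $P$ and $z$ in its kernel with $z^HRz>u^HRu$. Rotating $u$ toward $z$ by an angle $s$ changes $J$ by $-(z^HRz-u^HRu)\sin^2s$.

In both cases the second derivative at $s=0$ is negative. Q.E.D.

*Proof of Proposition 2:* Let $\sigma$ be the largest singular value of $W$, with singular vectors $u,v$. Let $\sigma_+$ be the largest singular value after one step with observation $x$.

Suppose first that $\|WW^H-\Pi\|\le1/2$, so that $1/2\le\sigma^2\le3/2$. Take a unit vector $z$ with $W^Hz=0$. Then

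$$\sigma_+\ge\gamma|z^Hh(W,xx^H)v|=\gamma\sigma(2-\sigma^2)|z^Hx||u^Hx|\ge\tfrac\gamma2|z^Hx||u^Hx|.$$

Hence $\sigma_+\ge2$ whenever $x$ is within distance one of $(1+2\gamma^{-1/2})(u+z)$. Since $R$ is nonsingular, this has probability at least $e^{-C/\gamma}$.

Suppose next that $\sigma\ge2$. By (14), $\sigma_+\ge2\sigma$ whenever $|u^Hx|^2\ge2/(\gamma\sigma^2)$. The variable $|u^Hx|^2$ is exponential with mean at least $\lambda_n$, so this has probability at least $\exp\{-2/(\gamma\lambda_n\sigma^2)\}$. Multiplying these conditional probabilities for $\sigma\ge2,4,8,\dots$ gives at least $\exp\{-2/(3\gamma\lambda_n)\}$. This proves the first assertion.

Each visit to the set $\{\|\Delta\|\le1/2\}$ is therefore the last one with conditional probability at least $e^{-C/\gamma}$. By the strong Markov property, the expected number of visits is at most $e^{C/\gamma}$, which is (12). Q.E.D.
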